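# On the Convergence of GMRES with Inexact Deflation under a Half-Plane Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deflated GMRES is well understood when the deflation vectors span an invariant subspace. In practice they are approximate eigenvectors, usually Ritz vectors. We compare the two situations in exact arithmetic.

We assume that the invariant subspace has an invariant complement and that the exactly deflated matrix satisfies a Kreiss resolvent condition on a half-plane. The latter holds with constant one if the coefficient matrix has a positive semidefinite Hermitian part, however nonnormal it is. Suppose that a residual polynomial of degree $m$ has norm at most $1/4$ at the exactly deflated matrix. We prove that, for any well-posed deflation, GMRES gains a factor of two per $m$ iterations after a delay of $O((d+t+1)\,m\log(m\kappa))$ iterations. Here, $d$ is the rank of the residual of the deflation subspace, and $t$ is the number of unwanted directions that it misses. The parameter $\kappa$ bounds the relevant condition numbers, the Kreiss constant, and the reciprocal overlap with the other unwanted directions.

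Any number of Ritz vectors from one Krylov subspace gives $d\le1$, and their residuals need not be small. The order of the delay is attained by symmetric positive-definite matrices. Without the half-plane condition, the result fails even for one exponentially accurate eigenvector.

## 1 Introduction

We study the iterative solution of

$$Ax=b, \tag{1}$$

with a nonsingular $A\in\mathbb C^{N\times N}$, by GMRES [19]. A group of unfavorable eigenvalues can delay this method considerably. Deflation addresses the problem by solving directly on a small subspace and iterating on a projected system, see [3, 6, 13, 16] and the survey [22].

Yeung, Tang, and Vuik [26] analyzed deflated GMRES (D-GMRES) for an exactly invariant deflation subspace. They showed that it is equivalent to GMRES for a smaller matrix, from which the unwanted eigenvalues are absent, and that its residual norms never exceed those of GMRES. Their experiments show that the second statement is false for general deflation vectors. They left nearly invariant subspaces and restarting as open topics. The underlying question is how much of the benefit of exact deflation survives with the vectors that can actually be computed.

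Most answers treat the error in the subspace as a perturbation of small norm. The bounds in [12, 17, 18, 21] contain terms governed by the distance to an invariant subspace. Sifuentes, Embree, and Morgan [20] need a polynomial that is controlled on a pseudospectrum whose level exceeds the norm of the perturbation. For Hermitian positive-definite matrices, Kahl and Rittich [11] estimate the accuracy that preserves the effective condition number. Another approach bounds the field of values of the deflated operator [5, 23]. It yields the rate of a set enclosing that field of values, which can be far slower than the rate of exact deflation.

Here, we use the *rank* $d$ of the residual $AZ-Z(Z^HAZ)$ instead of its norm, where $Z$ is an orthonormal basis of the deflation subspace. Suppose that the deflation is well posed, that the target invariant subspace has an invariant complement, and that the exactly deflated matrix satisfies a half-plane resolvent condition. Suppose also that a residual polynomial of degree $m$ has norm at most $1/4$ at that matrix. We prove that D-GMRES reduces every initial residual by a factor $\varepsilon$ as soon as the iteration number satisfies

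$$n\ \ge\ m\log_2(1/\varepsilon)+C\max\{1,d+t\}\,m\log(m\kappa). \tag{2}$$

The constant $C$ is absolute, $t$ counts the unwanted directions that $Z$ misses, and $\kappa$ is the conditioning parameter defined in (7). The quality of the vectors in the other unwanted directions enters only through $\log\kappa$.

To interpret (2), note that $k$ small eigenvalues can delay plain GMRES by order $km\log\kappa$ iterations. We show that the same delay can remain after deflating $k$ accurate approximate eigenvectors. For Ritz vectors from one Krylov subspace, however, $d\le 1$. If they overlap all unwanted directions, even weakly, the delay in (2) is that of a bounded number of outliers, whatever $k$ is. We also obtain a restart length that guarantees convergence, and a bound on the harm that general deflation vectors can do to a positive-definite nonsymmetric problem.

The proof reduces inexact deflation to a low-rank perturbation of the exactly deflated matrix. The effect of such perturbations is studied in [4] for finite termination, in [2] for matrices near the identity, and in [1] for linear convergence bounds. The closest work in technique is that of Hyvönen and Nevanlinna [9, 14, 15], from which we take the idea of cancelling the poles of a perturbed resolvent by a scalar function such as a determinant. We also use spectral factorization, Faber's device of taking polynomial parts, and interpolation on lemniscates [25], all of which are classical. The main new ingredient is a polynomial weight of nearly linear degree that cancels the possibly exponential growth of a nonnormal resolvent (Lemma 5.3).

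Section 2 fixes the notation, and Section 3 describes the method and the assumptions. The reduction is carried out in Section 4. Section 5 contains the residual bounds, with the main result in Theorem 5.5. Section 6 shows that the order of the delay is sharp and that the half-plane condition cannot be omitted. Conclusions are drawn in Section 7.

## 2 Problem Definition

All norms are Euclidean or spectral, and arithmetic is exact. The letter $C$ denotes positive absolute constants that may differ between occurrences.

A *residual polynomial* is a polynomial $q$ with $q(0)=1$. For a square matrix $T$, let

$$\varphi_n(T)\equiv\min\{\|q(T)\| : \deg q\le n,\ q(0)=1\}.$$

This is the ideal GMRES quantity of [8]. The GMRES residuals for $T$ satisfy

$$\|r_n\|=\min_{\deg q\le n,\ q(0)=1}\|q(T)r_0\|\le\varphi_n(T)\|r_0\|. \tag{3}$$

The standard estimates based on eigenvalues, the field of values, or pseudospectra are upper bounds for $\varphi_n(T)$. Any of them can therefore serve as input to our results. For normal matrices, (3) is attained.

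**Proposition 2.1** (see [7, 10]) *If $T$ is normal and nonsingular, then for every $n$ there is an $r_0\ne0$ with $\|r_n\|=\varphi_n(T)\|r_0\|$.*

The half-plane condition is expressed by the Kreiss constant (see [24])

$$K(T)\equiv\sup_{\operatorname{Re}\lambda<0}|\operatorname{Re}\lambda|\,\|(\lambda I-T)^{-1}\|,$$

which is infinite if $T$ has an eigenvalue with negative real part.

**Remark 2.2** If $T+T^H$ is positive semidefinite, then $K(T)=1$. If $T$ is diagonalizable with eigenvalues in the closed right half-plane, then $K(T)$ is at most the condition number of an eigenvector matrix. Since (1) may be multiplied by a nonzero scalar, any half-plane with the origin on its boundary can be used. This covers Hermitian indefinite matrices and the setting of [26, Cor. 5.8].

## 3 Deflated GMRES

Let $Z,Y\in\mathbb C^{N\times k}$, $k<N$, have orthonormal columns and ranges $\mathcal Z,\mathcal Y$. We call the deflation *well posed* if the following holds.

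**Assumption 3.1** *The matrices $E\equiv Y^HAZ$ and $Y^HZ$ are nonsingular.*

Define

$$P\equiv I-AZE^{-1}Y^H,\qquad \widetilde P\equiv I-ZE^{-1}Y^HA.$$

Then $P$ projects onto $\mathcal Y^\perp$ along $A\mathcal Z$, and $PA=A\widetilde P$. The choice $Y=Z$ gives the method of [26]. The choice $\mathcal Y=A\mathcal Z$ gives the orthogonal projector used in recycling methods [17].

**Algorithm 1: D-GMRES**

1. Apply $n$ steps of GMRES to $PAx=Pb$, obtaining $\hat x_n$.
2. Return $x_n=ZE^{-1}Y^Hb+\widetilde P\hat x_n$.

The residual $r_n^D\equiv b-Ax_n$ equals $Pb-PA\hat x_n$. The Krylov subspaces lie in $\mathcal Y^\perp$, so $r_n^D$ is the GMRES residual for

$$S\equiv PA|_{\mathcal Y^\perp}:\mathcal Y^\perp\to\mathcal Y^\perp .$$

Every vector in $\mathcal Y^\perp$ can occur as $r_0^D$. Using $PAZ=0$, one checks that

$$S^{-1}=\big(I-Z(Y^HZ)^{-1}Y^H\big)A^{-1}\big|_{\mathcal Y^\perp}. \tag{4}$$

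The *defect* of $\mathcal Z$ is

$$d\equiv\dim(\mathcal Z+A\mathcal Z)-\dim\mathcal Z=\operatorname{rank}\big(AZ-Z(Z^HAZ)\big).$$

Invariant subspaces have defect zero. The next fact is well known and underlies deflated restarting [13].

**Lemma 3.2** *Let $\mathcal K$ be a block Krylov subspace of $A$ with block size $s$. The span of any set of Ritz vectors from $\mathcal K$ has defect at most $s$. The same holds for any set of harmonic Ritz vectors.*

*Proof.* The defect of $\mathcal K$ is at most $s$. All Ritz residuals $Az-\theta z$ lie in $(\mathcal K+A\mathcal K)\cap\mathcal K^\perp$, and all harmonic Ritz residuals lie in $(\mathcal K+A\mathcal K)\cap(A\mathcal K)^\perp$. Both spaces have dimension at most $s$. ∎

We compare $\mathcal Z$ with an $A$-invariant subspace $\mathcal U\neq\mathbb C^N$ that carries the unwanted eigenvalues. The two dimensions may differ. Let $Q$ be an orthonormal basis of $\mathcal U^\perp$, and put

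$$T\equiv Q^HAQ. \tag{5}$$

By [26, Lemma 4.3], exact deflation of $\mathcal U$ is equivalent to GMRES for $T$, which is denoted by $B_{22}$ there.

**Assumption 3.3** *(a) There is an $A$-invariant subspace $\mathcal W$ with $\mathbb C^N=\mathcal U\oplus\mathcal W$. (b) $K(T)<\infty$.*

Part (b) concerns only the exactly deflated matrix, so the unwanted eigenvalues may lie anywhere. Let $\Pi$ be the projector onto $\mathcal W$ along $\mathcal U$.

It remains to measure how well $\mathcal Z$ captures the unwanted directions. The space $\mathcal W^\perp$ is the left invariant subspace for the unwanted eigenvalues. Choose a subspace $\mathcal L\subseteq\mathcal W^\perp$ and a number $\gamma\in(0,1]$ such that

$$\|Z^Hy\|\ge\gamma\|y\|\quad\text{for all }y\in\mathcal L,\qquad\text{and put}\quad t\equiv\dim\mathcal U-\dim\mathcal L. \tag{6}$$

We say that $\mathcal Z$ *misses $t$ directions* and has *overlap* $\gamma$ with the others. Such a choice always exists, since $\mathcal L=\{0\}$ is allowed, and our results hold for every choice. Finally, set $\nu\equiv\max\{1,d+t\}$ and

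$$\kappa\equiv\max\big\{3,\ \|A\|\|A^{-1}\|,\ \|A\|\|E^{-1}\|,\ \|(Y^HZ)^{-1}\|,\ \|\Pi\|,\ \gamma^{-1},\ K(T)\big\}. \tag{7}$$

**Remark 3.4** Condition (6) with $t=0$ does not require accurate vectors. If $\mathcal W=\mathcal U^\perp$ and $\dim\mathcal Z=\dim\mathcal U$, then $\gamma$ can be taken as the cosine of the largest angle between $\mathcal Z$ and $\mathcal U$. An angle of $89^\circ$ gives $\gamma^{-1}<60$.

## 4 Reduction to a Perturbation of Low Rank

In this section, we relate $S$ to a perturbation of rank at most $2\nu$ of the exactly deflated matrix. We scale $A$ so that $\|A\|=1$. Then $\|T\|\le1$, and $\|T^{-1}\|\le\kappa$ because $T^{-1}=Q^HA^{-1}Q$.

Take any eigenvalue $\mu$ of $T$, and put $\widehat T\equiv T\oplus\mu I_t$. For every rational function $f$ without poles in $\sigma(T)$, we have $|f(\mu)|\le\|f(T)\|$. Hence,

$$\|f(\widehat T)\|=\|f(T)\|. \tag{8}$$

**Lemma 4.1** *Under Assumptions 3.1 and 3.3, there is a nonsingular matrix $B$ with*

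$$\operatorname{rank}(B-\widehat T)\le2\nu,\qquad \|B\|\le\kappa^C,\qquad\|B^{-1}\|\le\kappa^C,$$

*such that $\|q(S)\|\le\kappa^C\|q(B)\|$ for every polynomial $q$.*

*Proof.* Let $V\in\mathbb C^{N\times t}$ be an orthonormal basis of $\mathcal L^\perp\cap\mathcal W^\perp$, so that $\mathcal L^\perp$ is the orthogonal sum of $\mathcal W$ and the range of $V$. Define

$$J\equiv P\,[\,\Pi Q,\ AV\,],$$

regarded as a map into $\mathcal Y^\perp$. By (4) and (7), the norms of $P$, $J$, $S$, and $S^{-1}$ are at most $\kappa^C$.

We first show that $J$ is onto. Let $y\in\mathcal Y^\perp$ and $x=A^{-1}y$. By (6), the orthogonal projection from $\mathcal Z$ to $\mathcal L$ has a right inverse of norm at most $1/\gamma$. Thus, there is a $z\in\mathcal Z$ with $\|z\|\le\|x\|/\gamma$ and $x-z\in\mathcal L^\perp$. Write $x-z=x_1+Vc$ with $x_1\in\mathcal W$. Since $PAz=0$, $Ax_1\in\mathcal W$, and $\Pi QQ^H=\Pi$, we obtain

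$$y=Py=PA(x-z)=J\begin{bmatrix}Q^HAx_1\\ c\end{bmatrix}.$$

Therefore, the pseudoinverse $J^+$ is a right inverse of $J$, and $\|J^+\|\le\kappa(1+\kappa)$.

Next, consider $G\equiv J\widehat T-SJ$. Because $A\Pi Q=\Pi QT$, its first block column is

$$P\Pi QT-PAP\Pi Q=PA(I-P)\Pi Q.$$

The range of $I-P$ is $A\mathcal Z$, and $PA$ vanishes on $\mathcal Z$. This block therefore has rank at most $d$. The second block has $t$ columns, so $\operatorname{rank}G\le\nu$.

The matrix $B_0\equiv\widehat T-J^+G$ satisfies $JB_0=SJ$ and $\|B_0\|\le\kappa^C$. In particular, $\ker J$ is invariant under $B_0$. With respect to $\ker J\oplus(\ker J)^\perp$,

$$B_0=\begin{bmatrix}B_1&B_2\\0&B_3\end{bmatrix},\qquad B_3=J^+SJ\big|_{(\ker J)^\perp}.$$

The inverse of $B_3$ is the restriction of $J^+S^{-1}J$, and has norm at most $\kappa^C$. For $x\in\ker J\cap\ker G$, we have $\|B_1x\|=\|\widehat Tx\|\ge\|x\|/\kappa$. Hence, at most $\nu$ singular values of $B_1$ are smaller than $1/\kappa$.

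Raise these values to $1/\kappa$ in a singular value decomposition of $B_1$, and let $B$ be the resulting modification of $B_0$. Its rank and norm bounds follow from the block triangular form. The range of $B-B_0$ lies in $\ker J$, so $JB=SJ$ still holds. Consequently, $q(S)=Jq(B)J^+$. ∎

The perturbation $B-\widehat T$ need not be small, and $B$ need not satisfy a half-plane condition.

## 5 Bounds on Deflated GMRES Residuals

In Sections 5.1–5.3, $T$ is any square matrix such that

$$\|T\|\le1,\qquad\|T^{-1}\|\le\kappa,\qquad K(T)\le\kappa,\qquad\varphi_m(T)\le\delta, \tag{9}$$

where $\kappa\ge3$, $m\ge1$, and $0<\delta\le1/4$. We write

$$R(\lambda)\equiv(\lambda I-T)^{-1},\qquad \ell\equiv\log(3m\log\kappa)\ge1.$$

We construct a contour around $\sigma(T)$, then a weight that compensates for the resolvent on this contour, and then a residual polynomial for a perturbed matrix. Section 5.4 returns to D-GMRES.

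### 5.1 A Contour and a Resolvent Bound

Take a residual polynomial of degree at most $m$ whose norm at $T$ is at most $\delta$. If it has a root $\theta$ with $|\theta|\le1/(2\kappa)$, then $\|(I-T/\theta)^{-1}\|\le1$. Removing the factor $1-\lambda/\theta$ therefore does not increase the norm. After removing all such factors and dividing by $\delta$, we have a nonconstant polynomial $p$ with

$$\|p(T)\|\le1,\qquad p(0)=\delta^{-1},\qquad |p(\lambda)|\le\delta^{-1}(1+2\kappa|\lambda|)^m. \tag{10}$$

Moreover,

$$|p(\lambda)|\ge\delta^{-1}\Big(1-\frac1{4m}\Big)^m\ge3\qquad\text{for }|\lambda|\le\frac1{8m\kappa}. \tag{11}$$

Put $\rho\equiv1/(m^2\kappa)$, and define

$$\Omega\equiv\{\operatorname{Re}\lambda>-\rho\},\qquad D\equiv\{\lambda\in\Omega:|\lambda|<2,\ |p(\lambda)|<2\},\qquad\Gamma\equiv\partial D,$$

with $\Gamma$ positively oriented. Then $\sigma(T)\subset D$. By (11), the distance from $\overline D$ to the origin is at least $1/(8m\kappa)$.

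The contour consists of finitely many arcs of a line, a circle, and the curve $|p|=2$. That curve meets each line in at most $2m$ points. By Crofton's formula, its part in the disk $|\lambda|\le2$ has length at most $4\pi m$. Hence, $\Gamma$ has length at most $Cm$.

Let $\lambda^*\equiv-2\rho-\bar\lambda$ denote reflection in $\partial\Omega$. For a polynomial $f$, put $f^*(\lambda)\equiv\overline{f(\lambda^*)}$. The polynomial $1+pp^*$ is positive on $\partial\Omega$, and its zeros are symmetric about this line. Thus,

$$1+pp^*=gg^*,$$

where $\deg g=\deg p$ and all zeros $\alpha_i$ of $g$ lie in $\Omega$. We list them with multiplicity. The zeros of $g^*$ are the points $\alpha_i^*$.

On $\partial\Omega$, we have $|g^*|^2=1+|p|^2$. By the maximum principle, $|1/g^*|\le1$ and $|p^*/g^*|\le1$ on $\overline\Omega$. It follows that

$$|g|\le1+|p|\quad\text{on }\overline\Omega, \tag{12}$$

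and that

$$h\equiv\log|g^*|$$

is positive and harmonic in $\Omega$ and continuous on $\overline\Omega$.

**Lemma 5.1** *We have $h(0)\le\log(1/\delta)+4$. For $\lambda\in\Gamma$,*

$$h(\lambda)\le\log(2/\delta)+m\log(12\kappa),\qquad \|R(\lambda)\|\le2m^2\kappa^2e^{h(\lambda)}.$$

*Proof.* On $\partial\Omega$, (10) gives $|g^*|\le2\delta^{-1}(1+2\kappa|\lambda|)^m$. The function $h$ is a constant plus a sum of terms $\log|\lambda-\alpha_i^*|$, so it is the Poisson integral of its boundary values. Using $\log(1+x)\le\sqrt x$, we find

$$h(0)\le\log\frac2\delta+\frac{m\sqrt{2\kappa}}{\pi}\int_{-\infty}^\infty\frac{\rho\,dy}{(\rho^2+y^2)^{3/4}}\le\log\frac2\delta+2m\sqrt{2\kappa\rho}\le\log\frac1\delta+4.$$

On $\partial\Omega$, we also have $1+2\kappa|\lambda|\le3\kappa|\lambda+2|$. The maximum principle for $g^*(\lambda)/(\lambda+2)^m$ now gives the bound for $h$ on $\Gamma$.

The resolvent has norm at most $1$ on $|\lambda|=2$, and at most $\kappa/\rho=m^2\kappa^2$ on $\partial\Omega$. For the remaining arcs, consider

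$$F(\lambda)\equiv\big(p(\lambda)I-p(T)\big)R(\lambda).$$

This is a matrix polynomial of degree less than $\deg p$. On $\partial\Omega$, it satisfies

$$\|F\|\le(|p|+1)m^2\kappa^2\le2m^2\kappa^2|g^*|.$$

By the maximum principle, $\|F\|\le2m^2\kappa^2e^h$ throughout $\Omega$. Where $|p(\lambda)|=2$, we have $\|(p(\lambda)I-p(T))^{-1}\|\le1$, and hence $\|R(\lambda)\|\le\|F(\lambda)\|$. ∎

The lemma allows the resolvent to be exponentially large in $m$. Compensating for this by powers of $p$ alone would give a delay quadratic in $m$. The next construction avoids this loss.

### 5.2 A Polynomial Weight

Consider the Blaschke factors

$$\beta_i(\lambda)\equiv\frac{\lambda-\alpha_i}{\lambda-\alpha_i^*}.$$

They satisfy $|\beta_i|\le1$ on $\overline\Omega$, with equality on $\partial\Omega$ and at infinity. Furthermore,

$$|\beta_i(\lambda^*)|=|\beta_i(\lambda)|^{-1},\qquad\prod_i|\beta_i|=|g|\,e^{-h}. \tag{13}$$

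By (12), the full product is at most $3e^{-h}$ on $\Gamma$, which is the decay we need. However, its poles may be too close to $\Gamma$ for efficient polynomial approximation. We therefore sort the factors by the value of $h$ at their zeros.

**Lemma 5.2** *Let $\lambda\in\Omega$. Suppose that, for every $i$ in an index set $\mathcal I$, the ratio $h(\alpha_i)/h(\lambda)$ is at least $4$ or at most $1/4$. Then*

$$\prod_{i\in\mathcal I}|\beta_i(\lambda)|\ge e^{-4h(\lambda)}.$$

*Proof.* By Harnack's inequality in a half-plane, the ratio and its reciprocal are at most $(1+|\beta_i(\lambda)|)/(1-|\beta_i(\lambda)|)$. Thus, $|\beta_i(\lambda)|\ge3/5$ for $i\in\mathcal I$. In this range, $-\log|\beta_i|\le1-|\beta_i|^2$.

Put $x=\operatorname{Re}\lambda+\rho$ and $a_i=\operatorname{Re}\alpha_i+\rho$. Summing over all zeros gives

$$\sum_i\big(1-|\beta_i(\lambda)|^2\big)=\sum_i\frac{4xa_i}{|\lambda-\alpha_i^*|^2}\le4x\sum_i\frac{x+a_i}{|\lambda-\alpha_i^*|^2}=4x\,\frac{\partial h}{\partial x}(\lambda)\le4h(\lambda).$$

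The last step is the differential form of Harnack's inequality, $|\nabla h|\le h/x$. ∎

**Lemma 5.3** *There is a residual polynomial $w$ of degree at most $Cm\ell$ such that*

$$|w(\lambda)|\,e^{h(\lambda)}\le\delta^{-C\ell}\qquad\text{for all }\lambda\in\Gamma.$$

*Proof.* Put $s_0\equiv2\log(m/\delta)+4$. For $s\ge s_0$, define

$$f_s\equiv\prod_{h(\alpha_i)\ge4s}\beta_i,$$

where an empty product equals one.

*Step 1: bounds for $f_s$.* At a pole of $f_s$, we have $|g(\alpha_i^*)|=e^{h(\alpha_i)}\ge e^{4s}$. Hence, $f_s$ is holomorphic near the set $\{|g|\le e^s\}$. If a point $\zeta$ of this set lies in $\overline\Omega$, then $|f_s(\zeta)|\le1$. Otherwise, $\zeta^*\in\Omega$ and $h(\zeta^*)=\log|g(\zeta)|\le s$, so Lemma 5.2 applies at $\zeta^*$. Together with (13), this gives

$$|f_s|\le e^{4s}\quad\text{on }\{|g|\le e^s\}. \tag{14}$$

Since $h(0)\le s_0$, the same lemma yields

$$|f_s(0)|\ge e^{-4h(0)}. \tag{15}$$

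Let $c_s$ be the product of the factors not included in $f_s$. The function $-\log|c_s|$ is harmonic in $\{\lambda\in\Omega:h(\lambda)>16s\}$ and continuous on the closure of this set. It vanishes on $\partial\Omega$ and at infinity. At the other boundary points, $h=16s$, so the function is at most $64s$ by Lemma 5.2. The maximum principle extends this bound to the whole set. By (12) and (13),

$$|f_s(\lambda)|\le3e^{64s-h(\lambda)}\qquad\text{if }\lambda\in\Gamma\text{ and }h(\lambda)>16s. \tag{16}$$

*Step 2: polynomial approximation.* The polynomial $g$ has at most $m-1$ critical values. Divide $[e^s/2,e^s]$ into $m$ equal intervals, and choose one whose interior contains no modulus of a critical value. Let $\tau$ be its midpoint and $r=e^s/(4m)$ its half-length. Define

$$w_s(\lambda)\equiv\frac1{2\pi i}\oint_{|g|=\tau}\Big(1-\frac{g(\lambda)^{140}}{g(\zeta)^{140}}\Big)\frac{f_s(\zeta)}{\zeta-\lambda}\,d\zeta .$$

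This is a polynomial of degree less than $140m$.

Let $\lambda\in\Gamma\cup\{0\}$. By (12) and the choice of $s_0$, we have $|g(\lambda)|\le e^{s/2}/2$. Cauchy's formula gives

$$f_s(\lambda)-w_s(\lambda)=\frac1{2\pi i}\oint_{|g|=\tau}\Big(\frac{g(\lambda)}{g(\zeta)}\Big)^{140}\frac{f_s(\zeta)}{\zeta-\lambda}\,d\zeta. \tag{17}$$

For $\zeta$ on this contour, the open disk of radius $r$ about $g(\zeta)$ contains neither a critical value nor $g(\lambda)$. The branch of $g^{-1}$ through $\zeta$ is therefore univalent on this disk and omits $\lambda$. Koebe's one-quarter theorem gives $|\zeta-\lambda|\ge r/(4|g'(\zeta)|)$. Consequently,

$$\frac1{2\pi}\oint_{|g|=\tau}\frac{|d\zeta|}{|\zeta-\lambda|}\le\frac{4}{2\pi r}\oint_{|g|=\tau}|g'(\zeta)|\,|d\zeta|\le\frac{4m\tau}{r}\le16m^2\le e^s.$$

Also, $|g(\lambda)/g(\zeta)|\le e^{-s/2}$. Inserting these estimates and (14) into (17), we obtain

$$|f_s-w_s|\le e^{-65s}\quad\text{on }\Gamma\cup\{0\}. \tag{18}$$

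In particular, $|w_s|\le2$ on $\Gamma$. By (15) and Lemma 5.1, $|w_s(0)|\ge\frac12e^{-4h(0)}\ge\delta^C$.

*Step 3: combining the levels.* Let $L\ge1$ be the smallest integer with $128\cdot2^Ls_0>\max_\Gamma h$. Lemma 5.1 gives $L\le C\ell$. Set

$$w\equiv\prod_{s\in\{s_0,\,2s_0,\,\ldots,\,2^{L-1}s_0\}}\Big(\frac{w_s}{w_s(0)}\Big)^4 .$$

Then $w(0)=1$ and $\deg w\le560mL$. Each factor is bounded by $\delta^{-C}$ on $\Gamma$.

Let $\lambda\in\Gamma$. If $h(\lambda)<128s_0$, the assertion follows from $e^{s_0}\le\delta^{-C\ell}$. Otherwise, one of the levels satisfies $128s\le h(\lambda)<256s$. For this level, (16) and (18) give

$$|w_s(\lambda)|^4\le(4e^{-64s})^4\le256\,e^{-h(\lambda)}.$$

The other factors and the normalizations contribute at most $\delta^{-CL}$. ∎

### 5.3 Perturbations of Low Rank

**Theorem 5.4** *Let $T$ satisfy (9). Let $B$ be nonsingular with $\|B\|\le\kappa$, $\|B^{-1}\|\le\kappa$, and $\operatorname{rank}(B-T)\le r$, where $r\ge1$. Then, for all $n\ge0$,*

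$$\varphi_n(B)\le(m\kappa)^{Cr}\,(2\delta)^{\,n/m-Cr\ell}.$$

*Proof.* Write $B=T+V_1V_2^H$, where $V_1,V_2$ have $r$ columns and $\|V_1\|\|V_2\|\le2\kappa$. Put

$$\Phi(\lambda)\equiv I_r-V_2^HR(\lambda)V_1,\qquad\Delta(\lambda)\equiv\det\Phi(\lambda)=\frac{\det(\lambda I-B)}{\det(\lambda I-T)}.$$

The matrix $TB^{-1}$ has at most $r$ eigenvalues different from one, and each has modulus at most $\kappa$. Hence,

$$|\Delta(0)|\ge\kappa^{-r}. \tag{19}$$

By the Sherman–Morrison–Woodbury formula,

$$\Psi(\lambda)\equiv\Delta(\lambda)(\lambda I-B)^{-1}=\Delta R+RV_1\operatorname{adj}(\Phi)V_2^HR.$$

Thus, $\Delta$ and $\Psi$ have poles only in $\sigma(T)\subset D$, wherever the eigenvalues of $B$ lie. Since $\|\operatorname{adj}\Phi\|\le\|\Phi\|^{r-1}$, Lemma 5.1 gives

$$\max\{|\Delta|,\|\Psi\|\}\le(6m^2\kappa^3e^h)^{r+1}\quad\text{on }\Gamma. \tag{20}$$

For an integer $j\ge0$, let $u\equiv w^{r+1}(\delta p)^j$, with $w$ from Lemma 5.3. Then $u(0)=1$. Let $q$ be the polynomial part of the rational function $u\Delta$. Because $\Delta(\infty)=1$,

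$$\deg q\le jm+(r+1)\deg w.$$

The difference $u\Delta-q$ vanishes at infinity and has all its poles in $D$. Since $0\notin\overline D$, Cauchy's formula gives

$$q(0)-\Delta(0)=\frac1{2\pi i}\oint_\Gamma\frac{u(\lambda)\Delta(\lambda)}{\lambda}\,d\lambda. \tag{21}$$

Next, represent $q(B)$ by a Cauchy integral over a large circle. There, $q$ may be replaced by $u\Delta$, because $(u\Delta-q)(\lambda I-B)^{-1}=O(|\lambda|^{-2})$. The new integrand is $u\Psi$, so the circle may be replaced by $\Gamma$:

$$q(B)=\frac1{2\pi i}\oint_\Gamma u(\lambda)\Psi(\lambda)\,d\lambda. \tag{22}$$

On $\Gamma$, we have $|\delta p|\le2\delta$ and $|\lambda|\ge1/(8m\kappa)$, and the length of $\Gamma$ is at most $Cm$. Moreover, $\delta^{-1}\le(2\delta)^{-2}$. Lemma 5.3 and (20)–(22) therefore imply

$$\max\{\|q(B)\|,\ |q(0)-\Delta(0)|\}\le\epsilon_j\equiv(m\kappa)^{Cr}(2\delta)^{\,j-Cr\ell}.$$

If $2\kappa^r\epsilon_j\le1$, then (19) shows that $q/q(0)$ is a residual polynomial with norm at most $2\kappa^r\epsilon_j$ at $B$. Otherwise, the constant polynomial $1$ satisfies this bound. In both cases,

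$$\varphi_n(B)\le2\kappa^r\epsilon_j\qquad\text{for }n\ge jm+(r+1)\deg w.$$

Taking the largest admissible $j$ proves the theorem. If no $j\ge0$ is admissible, then $n\le Crm\ell$, and the assertion follows from $\varphi_n(B)\le1$. ∎

### 5.4 Comparison of Exact and Inexact Deflation

Now let $T$ and $\kappa$ be given by (5) and (7), scale $A$ to norm one, and suppose that $\varphi_m(T)\le\delta$. By (8), the matrix $\widehat T$ satisfies (9). Lemma 4.1 gives $\varphi_n(S)\le\kappa^C\varphi_n(B)$.

We apply Theorem 5.4 to $\widehat T$ and $B$, with $r=2\nu$ and with $\kappa^C$ in place of $\kappa$. This replacement changes $\ell$ by at most an absolute factor. Together with (3), it proves our main result.

**Theorem 5.5** *Let Assumptions 3.1 and 3.3 hold. Let $\mathcal Z$ have defect $d$, let $t$ and $\kappa$ be as in (6) and (7), and put $\nu=\max\{1,d+t\}$. Suppose that the exactly deflated matrix satisfies $\varphi_m(T)\le\delta$, where $0<\delta\le1/4$. Then, for every right-hand side, every initial guess, and every $n\ge0$,*

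$$\|r_n^D\|\le(m\kappa)^{C\nu}\,(2\delta)^{\,n/m-C\nu\log(3m\log\kappa)}\,\|r_0^D\|, \tag{23}$$

*where $C$ is an absolute constant.*

For exact deflation, the hypothesis guarantees a factor $\delta$ per $m$ iterations. According to (23), inexact deflation attains $2\delta$ after a delay. For given $m$, $\nu$, and $\kappa$, this delay is independent of $N$, $\dim\mathcal U$, and the number of deflation vectors.

**Corollary 5.6** *Under the assumptions of Theorem 5.5, the following statements hold.*

*(a) For $0<\varepsilon<1$, we have $\|r_n^D\|\le\varepsilon\|r_0^D\|$ whenever*

$$n\ge m\log_2(1/\varepsilon)+C\nu m\log(m\kappa).$$

*(b) If $\delta\le1/(m\kappa)$, then $\|r_n^D\|\le\delta\|r_0^D\|$ whenever $n\ge C\nu m\log(3m\log\kappa)$.*

*(c) Restarted D-GMRES with fixed $Z,Y$ and restart length at least $C\nu m\log(m\kappa)$ reduces the residual norm by at least one half in every cycle.*

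*If $\mathcal Z$ is spanned by Ritz vectors, or by harmonic Ritz vectors, from one Krylov subspace of $A$, and if $t=0$, then these statements hold with $\nu=1$.*

*Proof.* For (a), use (23) with $\delta=1/4$ and note that $\ell\le C\log(m\kappa)$. For (b), use $m\kappa\le\delta^{-1}\le(2\delta)^{-2}$. Part (c) is (a) with $\varepsilon=1/2$, applied to each cycle. The last statement follows from Lemma 3.2. ∎

Part (b) compares iteration counts at the same small tolerance. It is the appropriate form when exact deflation converges superlinearly.

The choice $\mathcal U=\{0\}$ compares D-GMRES with GMRES itself. It gives a counterpart of [26, Thm. 5.1] for general deflation vectors.

**Corollary 5.7** *Let $(A+A^H)/2$ be positive definite with smallest eigenvalue $a$, and put $\kappa_0=\max\{3,\|A\|/a\}$. Suppose that $\varphi_m(A)\le1/4$. For $Y=Z$, any deflation subspace of defect $d\ge1$, and $0<\varepsilon<1$, we have $\|r_n^D\|\le\varepsilon\|r_0^D\|$ whenever*

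$$n\ge m\log_2(1/\varepsilon)+Cdm\log(m\kappa_0).$$

*Proof.* Here $T=A$, $\Pi=I$, $t=0$, $\gamma=1$, and $K(T)=1$. Both $\|A^{-1}\|$ and $\|E^{-1}\|$ are at most $1/a$. Hence, $\kappa\le\kappa_0$. ∎

## 6 Sharpness of the Results

We give two explicit families of examples. In both, $Y=Z$, so (4) shows that $S^{-1}$ is the orthogonal compression of $A^{-1}$ to $\mathcal Z^\perp$.

### 6.1 The Order of the Delay

**Proposition 6.1** *Let $m,d\ge1$ and $0<\eta\le1/(1024md)$. There are a symmetric positive-definite $A$, an invariant subspace $\mathcal U$, and a subspace $\mathcal Z$ of dimension and defect $d$, with the following properties.*

*(a) $\dim\mathcal U=d$, and all angles between $\mathcal Z$ and $\mathcal U$ equal $\arcsin\eta$.*

*(b) The assumptions of Theorem 5.5 hold with $\varphi_m(T)\le1/4$, $t=0$, and $\kappa\le\eta^{-5}$.*

*(c) For some initial residual, $\|r_n^D\|>\frac12\|r_0^D\|$ for all $n<\frac18dm\log(1/\eta)$.*

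Since $\log(m\kappa)\le6\log(1/\eta)$, the delay is at least $dm\log(m\kappa)/48$.

*Proof.* Let $\mathrm{Ch}_j$ be the Chebyshev polynomial of degree $j$, and let $n$ be the largest integer allowed in (c). Choose a finite set $\Sigma\subset[1,1+m^2/2]$ so dense that every polynomial of degree at most $n$ that is bounded by $1/2$ on $\Sigma$ is bounded by $1$ on the interval.

Put $a=1/(4d^2)$. Let $x_1,\dots,x_d$ be the extremal points of $\mathrm{Ch}_{d-1}$ transplanted to $[a,1+a]$, with $x_1=a$ if $d=1$. Set $\mu_i=\eta x_i$, and define $\lambda_i$ by

$$\frac1{\mu_i}=\frac{\eta^2}{\lambda_i}+1-\eta^2. \tag{24}$$

Then $\eta^3/(4d^2)\le\lambda_i<1$. Take

$$A=\operatorname{diag}(\lambda_i)\oplus I_d\oplus\operatorname{diag}(\Sigma),\qquad\mathcal U=\operatorname{span}\{e_1,\dots,e_d\},$$

and let $Z$ have the columns $\sqrt{1-\eta^2}\,e_i+\eta e_{d+i}$. Its defect is $d$, and (a) holds.

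With $\mathcal W=\mathcal U^\perp$ and $t=0$, we have $\gamma=\sqrt{1-\eta^2}$ and $\kappa\le8m^2d^2\eta^{-3}\le\eta^{-5}$. Moreover,

$$\varphi_m(T)\le1/\mathrm{Ch}_m(1+4/m^2)\le1/5.$$

This proves (b).

By (24), $S$ is orthogonally similar to $\operatorname{diag}(\mu_i)\oplus\operatorname{diag}(\Sigma)$. Suppose that a residual polynomial $q$ of degree at most $n$ satisfies $\|q(S)\|\le1/2$. Then $|q|\le1$ on $[1,1+m^2/2]$. The map $\lambda\mapsto1+4(1-\lambda)/m^2$ sends this interval to $[-1,1]$. It sends the unit disk into the ellipse with foci $\pm1$ and semi-major axis $1+8/m^2\le\cosh(4/m)$. Bernstein's inequality for ellipses gives

$$|q(\lambda)|\le e^{4n/m}<\eta^{-d/2}\qquad\text{for }|\lambda|\le1.$$

Let $\tilde q$ be the Taylor polynomial of $q$ of degree $d-1$ at zero. Since $\mu_i\le2\eta$, Cauchy's coefficient estimates yield

$$|\tilde q(\mu_i)|\le\tfrac12+2\eta^{-d/2}(2\eta)^d\le\tfrac58.$$

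Lagrange interpolation at the Chebyshev extremal points now gives the contradiction

$$1=|\tilde q(0)|\le\tfrac58\,\mathrm{Ch}_{d-1}(1+2a)\le\tfrac58\cosh1<1.$$

Hence, $\varphi_n(S)>1/2$. Part (c) follows from Proposition 2.1 and the monotonicity of GMRES residual norms. ∎

**Remark 6.2** Take the matrix $S$ of this proof as a new coefficient matrix. It has $d$ small eigenvalues, and plain GMRES can need $\frac18dm\log(1/\eta)$ iterations to halve the residual. By Corollary 5.6, any subspace of defect one with overlap $\gamma\ge\eta$ on the corresponding eigenspace reduces this number to $Cm\log(1/\eta)$. Thus, the guaranteed gain is proportional to the number of deflated eigenvalues.

### 6.2 Failure without the Half-Plane Condition

**Proposition 6.3** *For every sufficiently large integer $M$, there are a matrix $A$, an eigenvector $u$ for its simple eigenvalue of smallest modulus, and a single deflation vector at an angle of at most $2^{1-M}$ from $u$, with the following properties.*

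*(a) For $\mathcal U=\operatorname{span}\{u\}$ and $t=0$, Assumptions 3.1 and 3.3(a) hold, and all quantities in (7) except $K(T)$ are at most $C$.*

*(b) $\varphi_{3M}(T)\le1/4$, and $\varphi_n(A)\le1/4$ for $n\ge CM$.*

*(c) For some nonzero initial residual, $\|r_n^D\|\ge\frac13\|r_0^D\|$ for all $n\le M^2/2$.*

*Proof.* Define a weighted cyclic shift on $\mathbb C^{3M}$ by $H_1e_j=\omega_je_{j+1}$, with indices $0,\dots,3M-1$ taken modulo $3M$. The first $M$ weights equal $4$, the next $M$ equal $2$, and the last $M$ equal $1/8$. Then $H_1^{3M}=I$. Put

$$\epsilon=2^{1-M}(1-8^{-M}),\qquad H_1'=H_1+\epsilon\,e_0e_{2M-1}^T,$$

and

$$v_i=2^ie_i+2^Me_{M+i}+2^M16^{-i}e_{2M+i},\qquad0\le i<M.$$

Direct calculation shows that $H_1'v_i=2v_{i+1}$, where $v_M=v_0$. Also, $\det H_1'=\det H_1$, since $e_{2M-1}^TH_1^{-1}e_0=0$.

Let $p(\lambda)=1-\lambda^{3M}$ and $\mathcal E=\{|p|=1/8\}$. Let $\Sigma$ consist of $M^2+1$ points of $\mathcal E$ that maximize the modulus of the Vandermonde determinant. Their Lagrange basis polynomials are bounded by one on $\mathcal E$. Set $H=H_1\oplus\operatorname{diag}(\Sigma)^{-1}$, extend the vectors $e_j$ by zeros, and define

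$$A^{-1}=X^{-1}\begin{bmatrix}16&e_{2M-1}^T\\0&H\end{bmatrix}X,\qquad X=\begin{bmatrix}1&0\\-\epsilon e_0&I\end{bmatrix},\qquad Z=\begin{bmatrix}1\\0\end{bmatrix},\qquad u=\begin{bmatrix}1\\ \epsilon e_0\end{bmatrix}.$$

Then $Au=u/16$, and all other eigenvalues have modulus at least $7/8$. The lower right block of $A^{-1}$ is $H_1'\oplus\operatorname{diag}(\Sigma)^{-1}$. Cramer's rule gives $E=1/16$, and therefore

$$S=(H_1')^{-1}\oplus\operatorname{diag}(\Sigma).$$

We have $\|H\|\le4$, $\|H^{-1}\|\le8$, and $\|(16I-H)^{-1}\|\le1/12$. Thus, $A$ is similar to $\frac1{16}\oplus H^{-1}$ by a matrix of bounded condition number. The left eigenvector for $1/16$ is $[\,1,\ e_{2M-1}^T(16I-H)^{-1}]X$, so we can take $\gamma=1/2$ for large $M$. This proves (a).

The matrix $T$ represents $A$ on the quotient by $\mathcal U$. It is therefore similar to $H^{-1}$ with condition number at most $\|X\|\|X^{-1}\|\le2$. Since $\|p(H^{-1})\|=1/8$, we have $\|p(T)\|\le1/4$. The polynomials $(1-16\lambda)p^j$ have norm at most $C8^{-j}$ at $A$. This proves (b).

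For (c), take $r_0^D=(v_0/\|v_0\|,\,y)$, where $y$ is the unit vector with equal positive entries. Its norm is $\sqrt2$. Let $q=\sum_jq_j\lambda^j$ be a residual polynomial of degree at most $n\le M^2/2$. If $\|q(\operatorname{diag}\Sigma)y\|>1$, the required bound holds. Otherwise, Lagrange interpolation gives $|q|\le M^2+1$ on $\mathcal E$.

Apply the maximum principle to $q$ inside $\mathcal E$, and to $\log|q|-\frac n{3M}\log(8|p|)$ outside it. Since $|p|\le2$ on the unit disk, Cauchy's estimates give

$$|q_j|\le(M^2+1)16^{n/(3M)}\le(M^2+1)2^{2M/3}.$$

Finally, $\|v_0\|\le\sqrt3\,2^M$ and

$$e_M^T\,q\big((H_1')^{-1}\big)v_0=2^M\sum_{j\ge0}q_{jM}2^{-jM}.$$

Consequently,

$$\frac{\|q(S)r_0^D\|}{\|r_0^D\|}\ge\frac{1-2(M^2+1)2^{-M/3}}{\sqrt6}\ge\frac13$$

for large $M$. ∎

If Corollary 5.6 held with $K(T)$ omitted from (7), it would give a reduction by a factor of four in $O(M\log M)$ iterations. This contradicts (c).

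## 7 Conclusions

We have compared D-GMRES for a general deflation subspace with D-GMRES for an invariant subspace that has an invariant complement. Under a half-plane condition on the exactly deflated matrix, an ideal GMRES factor $\delta\le1/4$ per $m$ iterations carries over as $2\delta$, after a delay of $O(\nu m\log(m\kappa))$ iterations. The order of this delay is sharp. Overlap and conditioning enter logarithmically, whereas the rank of the residual and the number of missed directions enter linearly. This explains how Ritz vectors can deflate effectively long before they are accurate. The result also supplies a sufficient restart length. Without the half-plane condition, even an exponentially accurate eigenvector can slow GMRES down from order $M$ to at least order $M^2$ iterations.

The constants in our proofs are large, so the bounds describe orders of growth and do not predict individual iteration counts. The comparison is with ideal GMRES for the exactly deflated matrix, and not with its residuals for one right-hand side. The analysis also keeps the deflation subspace fixed and uses its exact defect. Extensions to subspaces that change between cycles, and to residuals that have low rank only up to rounding errors, remain open.
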